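\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ord}{\mathfrak{q}}
\newcommand{\one}{\mathbf{1}}

\title{Policy Iteration for Continuous Time Optimal Stopping:\\ The Exact Worst-Case Rate and Doubly Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
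\maketitle

\begin{abstract}
In this paper, we determine the speed of policy iteration for optimal stopping with an intensity in $[M^{-1},M]$. Bo, Huang and Wang bounded the error after $n$ steps by $C(MT)^n/n!$. For the same iteration and under the same assumptions, we replace the factor $(MT)^n/n!$ by $(1-e^{-(M-M^{-1})T/n})^n$, which is best possible for every $n$, $M$ and $T$. We then show that, for a nondegenerate diffusion in $\R^d$, convergence as slow as this is exceptional. If a constant $c$ is added to the running reward, the error decays doubly exponentially for all $c$ outside a set of Hausdorff dimension zero. For almost every $c$ the order of convergence is at least $(d+4)/(d+2)$, and this number cannot be increased. No regularity of the free boundary is assumed. For the American put, the convergence is quadratic.
\end{abstract}

\section{Introduction}

In an optimal stopping problem, an agent watches a random process and decides when to collect a reward; see Peskir and Shiryaev \cite{PS} for the classical theory. Learning algorithms often replace the stopping time by a stopping intensity, which leaves the value unchanged (Gy\"ongy and \v{S}i\v{s}ka \cite{GS}), and then improve the intensity by policy iteration. Every step evaluates a policy on the whole time interval. The number of steps is therefore a basic measure of cost.

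Policy iteration with entropy regularization was studied by Dong \cite{Dong} and Dai et al.\ \cite{DSXZ}, and Chee et al.\ \cite{CFL} obtained a factorial rate in that setting. Bo et al.\ \cite{BHW} dispensed with regularization. For intensities in $[M^{-1},M]$, their main convergence result \cite[Theorem 4.6]{BHW} states that the iterates $\lambda^n$ tend to an optimal intensity and that
\begin{align}\label{eq:old}
\V^M-\J(\lambda^n)\le C\frac{(MT)^n}{n!}.
\end{align}
Wang and Zhou \cite{WZ} then let the cap $K_n$ grow with $n$. They proved that the iterates approach the uncapped value for all models in their class if and only if $K_n\to\infty$ and $\sum_n\log(1+K_n)/K_n=\infty$, and they gave rates for this convergence.

A second line of work treats policy iteration as Newton's method (Puterman and Brumelle \cite{PB}). In function spaces, semismooth Newton methods converge superlinearly in the presence of a smoothing step (Hinterm\"uller et al.\ \cite{HIK}). They have order greater than one if, in addition, the set where the solution is close to switching has small measure (Ulbrich \cite{Ulbrich}). That hypothesis concerns the unknown solution, and it can fail for stopping problems.

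We keep the iteration of \cite{BHW} unchanged and improve \eqref{eq:old}. There are three contributions.

First, we find the exact worst-case rate. Under the assumptions of \cite{BHW},
\[
\V^M-\J(\lambda^n)\le C\left(1-e^{-(M-M^{-1})T/n}\right)^n
\]
with $C$ independent of $M$ (Theorem \ref{thm:exact}). The factor on the right is optimal for every $n$, $M$ and $T$ (Theorem \ref{thm:sharp}). It is exponentially smaller than the one in \eqref{eq:old}, and it becomes small after about $MT/\log M$ steps instead of $eMT$. The proof uses the fact that the sets on which successive policies differ are disjoint. This observation and the scale $M/\log M$ also appear in \cite{WZ}.

Second, for nondegenerate diffusions we replace the factorial rate by a doubly exponential one (Theorem \ref{thm:double}). Take any rewards allowed in \cite{BHW} and add a constant $c$ to the running reward. For all $c$ outside a set of Hausdorff dimension zero, the error is eventually below $\exp(-q^n)$ for some $q>1$. For almost every $c$, each $q<(d+4)/(d+2)$ will do. We derive the small-measure condition from the monotonicity of the value in $c$, through an index of the kind introduced by Gittins \cite{Gittins}. Perturbing the data in this way is in the spirit of smoothed analysis \cite{ST}.

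Third, we prove that the order $(d+4)/(d+2)$ is optimal (Theorem \ref{thm:order}). Thus quadratic convergence can fail for a whole interval of constants $c$, even for scalar Brownian motion. The example adapts the idea behind Whitney's function with an interval of critical values \cite{Whitney}. We also show that neither the exceptional set nor nondegeneracy can be dropped, and that the convergence is quadratic for the American put. As in \cite[Theorem 4.6]{BHW}, all results concern exact policy evaluation.

Section \ref{sec:problem} describes the model and the iteration. Section \ref{sec:exact} gives the worst-case rate, and Section \ref{sec:double} treats doubly exponential convergence. All proofs are collected in Section \ref{sec:proofs}.

\medskip
\noindent{\bf Notations.}\quad We put $w(x)=1+|x|^2$ and $y^\pm=\max(\pm y,0)$. The Lebesgue measure of a set $A$ is $|A|$, and $\mathcal H^\alpha$ is $\alpha$-dimensional Hausdorff measure. The expectation for the state started from $x$ at time $t$ is $\E_{t,x}$. The positive constants $C$ and $\kappa$ may change from line to line.

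\section{Problem Formulation}\label{sec:problem}

Fix $T>0$. Let $W$ be an $r$-dimensional Brownian motion, and let $\eta$ be an independent square integrable random vector in $\R^d$. The state solves
\[
\d X_t=b(t,X_t)\d t+\sigma(t,X_t)\d W_t,\qquad X_0=\eta .
\]
The stopping problem is to maximize $\E[\int_0^\tau f(s,X_s)\d s+g(\tau,X_\tau)]$ over stopping times $\tau\le T$ of the filtration generated by $(\eta,W)$. The following hypothesis, taken from \cite{BHW}, is in force throughout.

\begin{ass}\label{ass1}
The Borel functions $b,\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $t$. The function $f$ is continuous with $|f|\le Cw$, and $g$ is Lipschitz in $(t,x)$.
\end{ass}

Given a cap $M>1$, write
\[
m:=M^{-1},\qquad \Lambda:=M-m,\qquad H(y):=My^+-my^- .
\]
An admissible intensity is a progressively measurable process $\lambda$ with values in $[m,M]$. Its value is
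\[
v^\lambda(t,x):=\E_{t,x}\left[\int_t^Te^{-\int_t^s\lambda}\big(f(s,X_s)+\lambda_sg(s,X_s)\big)\d s+e^{-\int_t^T\lambda}g(T,X_T)\right].
\]
We set $\V^M(t,x):=\sup_\lambda v^\lambda(t,x)$, $\J(\lambda):=\E[v^\lambda(0,\eta)]$ and $\V^M:=\E[\V^M(0,\eta)]$. Since $v^\lambda$ is the expected reward of a randomized stopping time, standard moment estimates give
\begin{align}\label{eq:moment}
\E_{t,x}\Big[\sup_{s\in[t,T]}w(X_s)\Big]\le Cw(x),\qquad |v^\lambda(t,x)|\le Cw(x),
\end{align}
with $C$ independent of $M$ and $\lambda$.

A feedback intensity has the form $\lambda_s=\lambda(s,X_s)$ for a Borel function $\lambda$. For a bounded Borel $\lambda\ge0$ and a Borel $\varphi$ with $|\varphi|\le Cw$, let
\[
G^\lambda\varphi(t,x):=\E_{t,x}\left[\int_t^Te^{-\int_t^s\lambda(z,X_z)\d z}\varphi(s,X_s)\d s\right],\qquad G:=G^0 .
\]
The Markov property yields the usual resolvent identity
\begin{align}\label{eq:resolvent}
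G^\lambda\varphi=G^\phi\big[\varphi-(\lambda-\phi)G^\lambda\varphi\big].
\end{align}

We use two results of \cite{BHW}. The first is the performance-difference formula \cite[Proposition 4.1]{BHW}; see also \cite[Lemma 3.1]{WZ}. For admissible feedbacks $\phi$ and $\lambda$,
\begin{align}\label{eq:PD}
v^\phi-v^\lambda=G^\phi\big[(\phi-\lambda)(g-v^\lambda)\big].
\end{align}
The second is the integrated form of \cite[Lemma 3.4]{BHW}. The function $\V^M(\cdot,\cdot)$ solves
\begin{align}\label{eq:HJB}
v(t,x)=\E_{t,x}[g(T,X_T)]+G\big[f+H(g-v)\big](t,x),
\end{align}
and it is the value of the feedback
\[
\lambda^*:=m+\Lambda\one_{\{u\le0\}},\qquad\text{where}\quad u(t,x):=\V^M(t,x)-g(t,x).
\]
By Gronwall's lemma, \eqref{eq:HJB} has no other Borel solution with $|v|\le Cw$.

The policy iteration of \cite{BHW} starts from any admissible feedback $\lambda^0$ and sets
\begin{align}\label{eq:PI}
\lambda^{n+1}:=m+\Lambda\one_{S_{n+1}},\qquad S_{n+1}:=\{g\ge v^{\lambda^n}\},\qquad n\ge0 .
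\end{align}
Its error is $D_n(t,x):=\V^M(t,x)-v^{\lambda^n}(t,x)$. Both our upper and our lower bounds start from the next lemma.

\begin{lemma}[Error Identity]\label{lem:error}
For $n\ge0$ we have $0\le D_{n+1}\le D_n$ and $S_{n+1}=\{u\le D_n\}$. For $n\ge1$,
\begin{align}\label{eq:identity}
D_n=\Lambda G^{\lambda^n}\big[u^+\one_{S_n}\big].
\end{align}
If $\lambda^0\equiv M$, this also holds for $n=0$ with $S_0:=[0,T]\times\R^d$. For every $\lambda^0$ and $n\ge0$,
\begin{align}\label{eq:onestep}
D_{n+1}\le\Lambda G\big[D_n\one_{\{0<u\le D_n\}}\big].
\end{align}
\end{lemma}

\section{The Exact Worst-Case Rate}\label{sec:exact}

For $n\ge1$, define
\[
\rho_n:=\left(1-e^{-\Lambda T/n}\right)^n .
\]
Our first main result shows that $\rho_n$ governs the iteration.

\begin{theorem}[Worst-Case Rate]\label{thm:exact}
For every initial feedback $\lambda^0$, every $n\ge1$ and every $(t,x)$,
\begin{align}\label{eq:exact}
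D_n(t,x)\le\left(1-e^{-\Lambda(T-t)/n}\right)^n\E_{t,x}\Big[\operatorname*{ess\,sup}_{s\in[t,T]}e^{-m(s-t)}D_0(s,X_s)\Big].
\end{align}
Hence there is a constant $C$, independent of $n$, $M$ and $\lambda^0$, such that
\begin{align}\label{eq:exact2}
D_n\le C\rho_nw,\qquad 0\le\V^M-\J(\lambda^n)\le C\rho_n .
\end{align}
Moreover, $\lambda^{n+1}=\lambda^*$ outside the set $\{0<u\le C\rho_nw\}$, so that $\lambda^n\to\lambda^*$ pointwise.
\end{theorem}

\begin{remark}
Since $n!\le e\sqrt n\,(n/e)^n$, we have
\[
\rho_n\le\left(\frac{\Lambda T}{n}\right)^n\le\sqrt n\,e^{1-n}\,\frac{(MT)^n}{n!}.
\]
Thus \eqref{eq:exact2} improves \eqref{eq:old} for every $n$. For the values $M=100$ and $T=1$ used in the experiments of \cite{BHW}, one has $\rho_{50}<10^{-3}$, whereas $(MT)^n/n!>1$ for $1\le n\le260$.
\end{remark}

No further improvement is possible under Assumption \ref{ass1}.

\begin{theorem}[Sharpness]\label{thm:sharp}
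Fix $M>1$ and $T>0$, and take $\lambda^0\equiv m$.
\begin{itemize}
\item[\rm(i)] For every $n\ge1$, every $\theta<1$ and every state process, there are Lipschitz rewards depending only on time such that, at $t=0$, the expectation in \eqref{eq:exact} equals $1$ and $D_n(0,x)\ge\theta\rho_n$.
\item[\rm(ii)] There is a single model in which $\V^M-\J(\lambda^n)\ge\kappa n^{-6}\rho_n$ for all $n\ge1$.
\end{itemize}
\end{theorem}

For large caps, Theorem \ref{thm:exact} gives the following iteration count.

\begin{corollary}[Near-Optimal Stopping]\label{cor:count}
Let $\theta>0$ and $n\ge(1+\theta)MT/\log M$. Then
\[
\V^M-\J(\lambda^n)\le C\exp\left(-TM^{\theta/(1+\theta)}/\log M\right).
\]
Moreover, the stopping time $\inf\{t\ge0;\ (t,X_t)\in S_{n+1}\}\wedge T$ is $C_\theta M^{-1/2}$-optimal for the original problem, with $C_\theta$ independent of $M$.
\end{corollary}

\section{Doubly Exponential Convergence}\label{sec:double}

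The examples behind Theorem \ref{thm:sharp} are finely tuned: the gap $u$ is positive but extremely small on sizable sets. We now show that this is rare when the noise is nondegenerate.

\begin{ass}\label{ass2}
The matrix $\sigma\sigma^\top$ is bounded and uniformly positive definite, and $\E[e^{a|\eta|}]<\infty$ for some $a>0$.
\end{ass}

Nothing is added to the assumptions on the rewards. Nondegenerate multi-asset Black--Scholes dynamics satisfy the condition on $\sigma$ in logarithmic coordinates.

For $c\in\R$, consider the problem with rewards $(f+c,g)$, and mark its quantities with a subscript $c$. Define the worst error over initial feedbacks and the order of convergence by
\[
\Err_n(c):=\sup_{\lambda^0}\big(\V_c^M-\J_c(\lambda^n)\big),\qquad
\ord(c):=\liminf_{n\to\infty}\left(\log\frac1{\Err_n(c)}\right)^{1/n}\in[1,\infty].
\]
If $1<q<\ord(c)$, then $\Err_n(c)\le\exp(-q^n)$ for all large $n$. The bounds \eqref{eq:old} and \eqref{eq:exact2} give only $\ord(c)\ge1$. Our second main result is the following.

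\begin{theorem}[Doubly Exponential Convergence]\label{thm:double}
Let Assumption \ref{ass2} hold and let $M>1$. For every $\alpha\in(0,1]$,
\begin{align}\label{eq:hausdorff}
\mathcal H^\alpha\left(\left\{c\in\R;\ \ord(c)<1+\frac{2\alpha}{d+2}\right\}\right)=0 .
\end{align}
In particular, $\ord(c)>1$ outside a set of Hausdorff dimension zero, and $\ord(c)\ge\frac{d+4}{d+2}$ for almost every $c$.

Furthermore, for each $\delta\in(0,1)$ there is a set of Lebesgue measure at most $\delta$ such that, for all $c\in[-1,1]$ outside it and all $\varepsilon\in(0,e^{-e})$,
\begin{align}\label{eq:loglog}
\Err_n(c)\le\varepsilon\qquad\text{whenever}\qquad n\ge MT+C\log\frac M\delta+C\log\log\frac1\varepsilon .
\end{align}
The constant $C$ does not depend on $M$, $\delta$, $\varepsilon$ or $c$.
\end{theorem}

The proof has two ingredients. The first is the value of $c$ at which the agent is indifferent between stopping and continuing.

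\begin{lemma}[Indifference Index]\label{lem:index}
There is a Borel function $\Gamma:[0,T)\times\R^d\to\R$ such that $u_c(t,x)>0$ if and only if $c>\Gamma(t,x)$. In that case,
\begin{align}\label{eq:index}
u_c(t,x)\ge\frac{T-t}{1+MT}\big(c-\Gamma(t,x)\big).
\end{align}
\end{lemma}

We record the distribution of the index in the finite measure
\[
\nu(A):=\int_0^T\!\!\int_{\R^d}\one_{\{\Gamma(t,x)\in A\}}(1+|x|)^{-d-1}\d x\,\d t,\qquad A\subset\R\text{ Borel}.
\]
Its total mass depends only on $d$ and $T$. The second ingredient says that the iteration accelerates at any point where $\nu$ is not too concentrated.

\begin{prop}[Acceleration]\label{prop:accel}
Let Assumption \ref{ass2} hold. Let $\alpha\in(0,1]$, $K\ge1$ and $|c|\le c_0$, and suppose that
\begin{align}\label{eq:margin}
\nu([c-h,c+h])\le Kh^\alpha\qquad\text{for all }h>0 .
\end{align}
Put $q:=1+2\alpha/(d+2)$. There is a constant $C_*$, depending on the model, $c_0$ and $\alpha$ but not on $M$ or $K$, such that for all integers $k,l\ge1$,
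\[
\rho_k\le(KMe^l)^{-C_*}\quad\Longrightarrow\quad\Err_{k+l+1}(c)\le\exp(-q^l).
\]
\end{prop}

The threshold in \eqref{eq:hausdorff} is optimal for every $\alpha$ and every dimension.

\begin{theorem}[Optimality of the Order]\label{thm:order}
Let $X$ be a standard Brownian motion in $\R^d$ started at $0$. Fix $M>1$, $\alpha\in(0,1]$ and $q>1+2\alpha/(d+2)$. There are bounded Lipschitz rewards for which $\{c;\ \ord(c)<q\}$ has positive $\mathcal H^\alpha$-measure. For $\alpha=1$, the rewards can be chosen so that this set contains $[0,1]$.
\end{theorem}

\begin{prop}[Role of the Hypotheses]\label{prop:necessary}
Fix $M>1$.
\begin{itemize}
\item[\rm(i)] There is a model satisfying Assumption \ref{ass2} with $\ord(0)=1$.
\item[\rm(ii)] There is a model with $\sigma=0$, in which $\eta$ has an exponential moment, such that $\ord(c)=1$ for every $c\in\R$.
\end{itemize}
\end{prop}

Theorem \ref{thm:double} does not say whether a prescribed value of $c$ is exceptional. For the American put, convexity settles the case $c=0$ and gives a higher order.

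\begin{prop}[American Put]\label{prop:put}
Let $\d X_t=\gamma X_t\d t+\sigma X_t\d W_t$ on $(0,\infty)$, $f=0$ and $g(t,x)=e^{-\gamma t}(P-x)^+$, where $\gamma,\sigma,P>0$. For every $M>1$ there are $C>0$ and $\theta\in(0,1)$ such that $\V^M-\J(\lambda^n)\le C\theta^{2^n}$ for all $n$ and all $\lambda^0$.
\end{prop}

\section{Proofs of Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:error}]
By \eqref{eq:PI}, $(\lambda^{n+1}-\lambda^n)(g-v^{\lambda^n})\ge0$. Hence \eqref{eq:PD} gives $D_{n+1}\le D_n$. Since $g-v^{\lambda^n}=D_n-u$ and $D_n\ge0$, we have $S_{n+1}=\{u\le D_n\}\supset\{u\le0\}$. Next, \eqref{eq:PD} with $(\phi,\lambda)=(\lambda^n,\lambda^*)$ reads
\begin{align}\label{eq:identity0}
D_n=G^{\lambda^n}\big[(\lambda^n-\lambda^*)u\big],\qquad n\ge0 .
\end{align}
Whenever $\lambda^n=m+\Lambda\one_{S_n}$ with $S_n\supset\{u\le0\}$, the integrand equals $\Lambda u^+\one_{S_n}$. This proves \eqref{eq:identity}. Finally, \eqref{eq:onestep} follows because $u^+\one_{S_{n+1}}\le D_n\one_{\{0<u\le D_n\}}$ and $G^{\lambda^{n+1}}\le G$ on nonnegative functions.
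\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The sets $S_k$ decrease by Lemma \ref{lem:error}. Hence the sets $B_k:=S_k\setminus S_{k+1}$, $k\ge1$, are pairwise disjoint. Put $\phi_k:=m+\Lambda\one_{B_k}$, so that $\lambda^k-\phi_k=\Lambda\one_{S_{k+1}}$. Applying \eqref{eq:resolvent} to \eqref{eq:identity}, we obtain
\[
D_k=\Lambda G^{\phi_k}\big[u^+\one_{B_k}+(u^+-D_k)\one_{S_{k+1}}\big].
\]
We have $u^+\le D_k$ on $S_{k+1}$, and $u^+\le D_{k-1}$ on $B_k\subset S_k$. Therefore
\begin{align}\label{eq:layer}
D_k\le\Lambda G^{\phi_k}\big[\one_{B_k}D_{k-1}\big].
\end{align}

Write $\chi_k(s):=\one_{B_k}(s,X_s)$ and $s_{n+1}:=t$. Iterating \eqref{eq:layer} and using the Markov property, we find that $D_n(t,x)$ is at most
\[
\E_{t,x}\left[\int_{t<s_n<\dots<s_1<T}e^{-m(s_1-t)}D_0(s_1,X_{s_1})\prod_{k=1}^n\left(\Lambda\chi_k(s_k)e^{-\Lambda\int_{s_{k+1}}^{s_k}\chi_k}\right)\d s_1\cdots\d s_n\right].
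\]
Bound $e^{-m(s_1-t)}D_0(s_1,X_{s_1})$ by its essential supremum, and integrate in the order $s_1,s_2,\dots,s_n$. With $\ell_k:=\int_t^T\chi_k(s)\d s$, the $k$-th integral is
\[
\int_{s_{k+1}}^T\Lambda\chi_k(s)e^{-\Lambda\int_{s_{k+1}}^{s}\chi_k}\d s=1-e^{-\Lambda\int_{s_{k+1}}^T\chi_k}\le1-e^{-\Lambda\ell_k}.
\]
Disjointness gives $\sum_k\ell_k\le T-t$ on every path. By the inequality of arithmetic and geometric means and the concavity of $y\mapsto1-e^{-\Lambda y}$,
\[
\prod_{k=1}^n\left(1-e^{-\Lambda\ell_k}\right)\le\left(1-e^{-\Lambda(T-t)/n}\right)^n .
\]
This proves \eqref{eq:exact}, and \eqref{eq:exact2} follows from \eqref{eq:moment}. The last assertion holds because $\lambda^{n+1}$ and $\lambda^*$ differ exactly on $\{0<u\le D_n\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: a staircase reward.} Let $I_k=[t_k,t_k']$, $k=1,2,\dots$, be a finite or infinite family of disjoint intervals in $[0,T)$, each lying to the left of the previous one. Put
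\[
p_0:=1,\qquad p_k:=\prod_{j=1}^k\left(1-e^{-\Lambda|I_j|}\right).
\]
Suppose that $\varphi:[0,T]\to\R$ is Lipschitz, is nonnegative and nondecreasing on $[0,t_1']$, and satisfies
\[
\varphi=p_{k-1}\ \text{ on }I_k,\qquad \varphi(T)=0,\qquad\Lambda\int_0^T\varphi^-(s)\d s=1 .
\]
Take $g(t):=-e^{mt}\varphi(t)$ and $f:=-H(g)$. The zero function solves \eqref{eq:HJB}, so $u(t)=e^{mt}\varphi(t)$. With $\lambda^0\equiv m$, all iterates depend only on time. Write $\bar D_k(t):=e^{-mt}D_k(t)$, so that $S_{k+1}=\{\varphi\le\bar D_k\}$. By \eqref{eq:identity0},
\[
\bar D_0(t)=\Lambda\int_t^T\varphi^-(s)\d s\le1,\qquad\text{with equality on }[0,t_1'].
\]

We claim that $[0,t_k']\subset S_k$ for every index $k$ of the family. For $k=1$ this follows from the last display. Suppose it holds for $k$. For $t\le t_k$, \eqref{eq:identity} and the monotonicity of $\varphi$ give
\begin{align}\label{eq:stairstep}
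\bar D_k(t)\ge\Lambda\int_t^{t_k'}e^{-\Lambda(s-t)}\varphi(s)\d s\ge\left(1-e^{-\Lambda(t_k-t)}\right)\varphi(t)+e^{-\Lambda(t_k-t)}p_k .
\end{align}
If $t\le t_{k+1}'$, then $\varphi(t)\le p_k$, and so $\bar D_k(t)\ge\varphi(t)$. This proves the claim. Taking $t=0$ in \eqref{eq:stairstep} yields
\begin{align}\label{eq:stair}
D_k(0)\ge e^{-\Lambda t_k}p_k .
\end{align}

\emph{Step 2: proof of (i).} Take $n$ intervals of a common length $h<T/n$, with $t_n=0$. A piecewise linear $\varphi$ with the required properties exists. Then \eqref{eq:stair} gives $D_n(0)\ge(1-e^{-\Lambda h})^n$, which exceeds $\theta\rho_n$ when $h$ is close to $T/n$.

\emph{Step 3: proof of (ii).} Let $g_n$ be the reward of Step 2 with $h=T/(n+1)$. We use half of the remaining length $T/(n+1)$ for $n$ equal ramps, the last of which descends from $1$ to $0$. We use the other half for a triangular negative part of $\varphi$ with area $1/\Lambda$. Then $g_n$ has Lipschitz constant at most $Cn^2$, and $g_n(T)=0$.

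Take $d=1$, $b=\sigma=0$, and $\Pb(\eta=n)$ proportional to $n^{-4}$ for $n\ge1$. Put $g(t,n):=n^{-2}g_n(t)$, interpolate linearly in $x$, and set $g(t,x):=g(t,1)$ for $x<1$. With $f:=-H(g)$, Assumption \ref{ass1} holds. The state does not move, and the iteration is positively homogeneous in the rewards. Hence
\begin{align}\label{eq:deltan}
D_n(0,n)\ge n^{-2}\left(1-e^{-\Lambda T/(n+1)}\right)^n\ge n^{-2}\left(\frac n{n+1}\right)^n\rho_n\ge\frac{\rho_n}{en^2},
\end{align}
where the second inequality uses concavity. Multiplying by $\Pb(\eta=n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
We have $\rho_n\le\exp(-ne^{-\Lambda T/n})$ and $e^{-\Lambda T/n}\ge M^{-1/(1+\theta)}$. The first claim thus follows from \eqref{eq:exact2}. By \cite[Lemma 4.3]{BHW}, the stated stopping time earns at least $\J(\lambda^n)$. By \cite[Lemma 3.3]{BHW}, the optimal stopping value is at most $\V^M+CM^{-1/2}$. These two facts give the second claim.
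\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:index}]
For an admissible feedback $\lambda$, we have $v_{c'}^\lambda-v_c^\lambda=(c'-c)G^\lambda1$, and
\begin{align}\label{eq:G1}
\frac{T-t}{1+MT}\le\frac{1-e^{-M(T-t)}}M\le G^\lambda1(t,x)\le T-t .
\end{align}
Taking suprema over $\lambda$, we obtain, for $c'>c$,
\[
\frac{T-t}{1+MT}(c'-c)\le u_{c'}(t,x)-u_c(t,x)\le(T-t)(c'-c).
\]
For $t<T$, the map $c\mapsto u_c(t,x)$ is therefore an increasing bijection of $\R$. Let $\Gamma(t,x)$ be its zero. Then \eqref{eq:index} holds, and $\Gamma$ is Borel because $\{\Gamma<c\}=\{u_c>0\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:accel}]
Fix $\lambda^0$, and let $D_n$ denote the errors for the rewards $(f+c,g)$. Put $Z:=KMe^l\ge e$. In this proof, constants do not depend on $M$, $K$, $k$, $l$ or $\lambda^0$.

\emph{Step 1: two estimates for the diffusion.} If $\sigma\sigma^\top$ is bounded, uniformly positive definite and Lipschitz in $x$, and $b$ is Lipschitz with linear growth, then the law of $X_s$ given $X_t=x$ has a density bounded by $C(s-t)^{-d/2}$. This is contained in the Gaussian upper bound of Menozzi et al.\ \cite{MPZ}, applied with the diffusion coefficient $(\sigma\sigma^\top)^{1/2}$. Splitting the time integral at $t+h$ gives $G\one_A\le h+Ch^{-d/2}|A|$ for every Borel set $A\subset[0,T]\times\R^d$ and every $h>0$. Optimizing over $h$, we get
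\begin{align}\label{eq:occupation}
\sup_{t,x}G\one_A(t,x)\le C|A|^{2/(d+2)} .
\end{align}
Next, let $\xi:=\sup_{s\in[t,T]}|\int_t^s\sigma(z,X_z)\d W_z|$. Since $\sigma$ is bounded, $\xi$ has Gaussian tails uniformly in $(t,x)$. Together with Gronwall's lemma, this gives a constant $A_0\ge1$ such that
\begin{align}\label{eq:tail}
\sup_{s\in[t,T]}|X_s|\le A_0(1+|x|+\xi),\qquad\E_{t,x}\big[(1+\xi)^2e^\xi\big]\le C .
\end{align}

\emph{Step 2: normalized errors.} For $t<T$, set $\widehat D_n(t,x):=D_n(t,x)/(T-t)$. By \eqref{eq:onestep}, \eqref{eq:exact2}, \eqref{eq:moment} and the monotonicity of $D_n$ in $n$,
\begin{align}\label{eq:global}
\widehat D_n\le CM\rho_kw\qquad\text{for all }n\ge k+1 .
\end{align}
On $\{0<u_c\le D_n\}$, Lemma \ref{lem:index} gives $0<c-\Gamma\le(1+MT)\widehat D_n$. Since $T-s\le T-t$ for $s\ge t$, \eqref{eq:onestep} implies
\begin{align}\label{eq:hatstep}
\widehat D_{n+1}\le\Lambda G\Big[\widehat D_n\one_{\{|\Gamma-c|\le(1+MT)\widehat D_n\}}\Big].
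\end{align}

\emph{Step 3: localization.} For $0\le j\le l$, define
\[
R_j:=(3A_0)^{l-j}2^l,\qquad a_j:=\sup\big\{\widehat D_{k+1+j}(t,x);\ t<T,\ |x|\le R_j\big\}.
\]
Note that $R_j\le R_0\le Z^C$. Let $j<l$ and $|x|\le R_{j+1}$. We apply \eqref{eq:hatstep} with $n=k+1+j$ and split the integral according to whether $|X_s|\le R_j$.

The part with $|X_s|\le R_j$ is at most $\Lambda a_jG\one_A(t,x)$, where
\[
A:=\{(s,y);\ |y|\le R_j,\ |\Gamma(s,y)-c|\le(1+MT)a_j\}.
\]
By \eqref{eq:margin}, $|A|\le(1+R_j)^{d+1}K(1+MT)^\alpha a_j^\alpha$. By \eqref{eq:occupation}, this part is at most $Z^Ca_j^q$.

If $|X_s|>R_j$, then \eqref{eq:tail} forces $\xi>2^l$, because $A_0(1+R_{j+1}+2^l)\le R_j$. By \eqref{eq:global} and \eqref{eq:tail}, the remaining part is at most
\[
CM^2\rho_k\,\E_{t,x}\big[(1+R_0+\xi)^2\one_{\{\xi>2^l\}}\big]\le Z^C\rho_ke^{-2^l}.
\]
Using \eqref{eq:global} also for $a_0$, we obtain a constant $C_1>0$ such that
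\begin{align}\label{eq:recursion}
a_0\le Z^{C_1}\rho_k,\qquad a_{j+1}\le Z^{C_1}\left(a_j^q+\rho_ke^{-2^l}\right),\quad 0\le j<l .
\end{align}

\emph{Step 4: conclusion.} Put $\zeta:=eZ^{C_1}\rho_k$. If $C_*$ is large enough, the hypothesis $\rho_k\le Z^{-C_*}$ gives $Z^{C_1}\zeta^{q-1}\le1/2$. We claim that $a_j\le\zeta\exp(-q^j)$ for $0\le j\le l$. This is true for $j=0$. If it is true for some $j<l$, then \eqref{eq:recursion} and $q^{j+1}\le2^l$ give
\[
a_{j+1}\le\frac\zeta2\exp(-q^{j+1})+\frac\zeta e\exp(-2^l)\le\zeta\exp(-q^{j+1}).
\]
This proves the claim. By \eqref{eq:exact2} and the exponential moment of $\eta$,
\[
\E[D_{k+l+1}(0,\eta)]\le Ta_l+C\rho_k\E\big[w(\eta)\one_{\{|\eta|>2^l\}}\big]\le T\zeta e^{-q^l}+C\rho_ke^{-\kappa2^l}.
\]
Since $q\le5/3$, the right side is at most $C\zeta\exp(-q^l)$. Enlarging $C_*$ ensures that $C\zeta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:double}]
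For any finite Borel measure $\nu$ on $\R$, the set
\[
F_\alpha:=\Big\{c;\ \limsup_{h\downarrow0}h^{-\alpha}\nu([c-h,c+h])=\infty\Big\}
\]
is $\mathcal H^\alpha$-null. Indeed, the set on which this upper limit exceeds $K$ has $\mathcal H^\alpha$-measure at most $C\nu(\R)/K$; see \cite[Proposition 4.9]{Falconer}.

Let $c\notin F_\alpha$. Since $\nu$ is finite, \eqref{eq:margin} holds for some $K$. Fix $\theta\in(0,1)$, and put $k=\lceil\theta n\rceil$ and $l=n-k-1$. Since $\rho_k\le(\Lambda T/k)^k$ decays faster than any exponential in $n$, we have $\rho_k\le(KMe^l)^{-C_*}$ for all large $n$. Proposition \ref{prop:accel} then gives
\[
\Err_n(c)\le\exp\left(-q^{(1-\theta)n-2}\right),\qquad q=1+\frac{2\alpha}{d+2}.
\]
Hence $\ord(c)\ge q^{1-\theta}$. Letting $\theta\downarrow0$ proves \eqref{eq:hausdorff}. The set $\{\ord=1\}$ lies in every $F_\alpha$, so it has dimension zero. The choice $\alpha=1$ gives the assertion for almost every $c$.

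To prove \eqref{eq:loglog}, take $\alpha=1$. By the Hardy--Littlewood maximal inequality, \eqref{eq:margin} fails on a set of Lebesgue measure at most $C\nu(\R)/K$. Choose $K=\max(1,C\nu(\R)/\delta)$ and $l=\lceil\log_q\log(1/\varepsilon)\rceil$. For $k\ge MT$ we have $\rho_k\le(1-e^{-1})^k$. Thus Proposition \ref{prop:accel} applies with $k=\lceil MT+C(\log(KM)+l)\rceil$. Since $\Err_n(c)$ is nonincreasing in $n$, \eqref{eq:loglog} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
\emph{Step 1: rewards with a prescribed index.} We recover a reward from its index, in the spirit of the representation of Bank and El Karoui \cite{BEK}. Let $\Gamma$ be any bounded Lipschitz function on $[0,T]\times\R^d$. For $y,c\in\R$ and $z=(t,x)$, put
\[
\lambda_y:=m+\Lambda\one_{\{\Gamma\ge y\}},\qquad\Theta_y:=G^{\lambda_y}1,\qquad v_c:=\int_0^c\Theta_y\,\d y,
\]
and define the rewards
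\[
g(z):=v_{\Gamma(z)}(z),\qquad f:=-H(g).
\]
Then $g(T,\cdot)=0$. Since $\lambda_y=M$ for $y\le\Gamma$ and $\lambda_y=m$ for $y>\Gamma$, we have
\[
g-v_c=\int_c^\Gamma\Theta_y\,\d y,\qquad H(g-v_c)=\int_c^\Gamma\lambda_y\Theta_y\,\d y .
\]
By \eqref{eq:resolvent}, $\Theta_y=G[1-\lambda_y\Theta_y]$. Integrating over $y$ from $0$ to $c$ gives
\begin{align}\label{eq:vc}
v_c=G\big[f+c+H(g-v_c)\big].
\end{align}

We check that the bounded function $g$ is Lipschitz. All bounds in this paragraph are uniform in $t$ and in $|c|\le\|\Gamma\|_\infty$. The heat semigroup satisfies $\|\nabla P_sh\|_\infty\le Cs^{-1/2}\|h\|_\infty$. Hence $\Theta_y=G[1-\lambda_y\Theta_y]$ is Lipschitz in $x$, uniformly in $y$. Since $c\mapsto v_c(z)$ is $T$-Lipschitz, both $v_c$ and $g$ are Lipschitz in $x$. The integrand in \eqref{eq:vc} is thus bounded and Lipschitz in $x$, and the same semigroup bound shows that $\nabla_xv_c$ is Lipschitz in $x$. For $t<t'$, \eqref{eq:vc} also gives
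\[
\big|v_c(t,x)-\E[v_c(t',x+W_{t'-t})]\big|\le C(t'-t).
\]
By Taylor's formula, the expectation differs from $v_c(t',x)$ by at most $C(t'-t)$. Hence $v_c$ is Lipschitz in $(t,x)$, and so are $g$ and $f$.

Comparing \eqref{eq:vc} with \eqref{eq:HJB}, we see that $v_c$ is the optimal value function for the rewards $(f+c,g)$. Thus $u_c=\int_\Gamma^c\Theta_y\,\d y$, and \eqref{eq:G1} yields
\begin{align}\label{eq:uc}
\kappa(c-\Gamma)\le u_c\le T(c-\Gamma)\qquad\text{on }\{t\le2T/3,\ \Gamma\le c\}.
\end{align}

\emph{Step 2: a self-similar index.} Let
\[
Q:=[0,T]\times[0,1]^d,\qquad A:=[T/2,2T/3]\times[1/3,2/3]^d .
\]
For a large integer $L$, choose maps $\psi_i(t,x)=z_i+(L^{-2}t,L^{-1}x)$, $0\le i<N$, such that the closed boxes $Q_i:=\psi_i(Q)$ are pairwise disjoint and lie in $(0,T/3)\times(0,1)^d$. This can be done with $L^{d+2}/C_d\le N\le L^{d+2}$, where $C_d$ depends only on $d$. Put
\[
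\beta:=N^{-1/\alpha},\qquad q_L:=1+\frac{2\log L}{\log(1/\beta)}.
\]
As $L\to\infty$, we have $q_L\to1+2\alpha/(d+2)$ and $\beta L^2\to0$. Fix $L$ with $q_L<q$ and $\beta L^2<1$.

Choose a Lipschitz function $\Gamma_0$ on $\R^{1+d}$ that vanishes outside $Q$, equals $i/N$ on $Q_i$, and equals $-1$ on $A$. For a word $\mathbf i=(i_1,\dots,i_j)$ let $\psi_{\mathbf i}:=\psi_{i_1}\circ\dots\circ\psi_{i_j}$, the empty word giving the identity. Define
\[
\Gamma:=\sum_{j\ge0}\beta^j\sum_{|\mathbf i|=j}\Gamma_0\circ\psi_{\mathbf i}^{-1}.
\]
The functions in each inner sum have disjoint supports. The $j$-th term therefore has supremum norm at most $C\beta^j$ and Lipschitz constant at most $C(\beta L^2)^j$. So $\Gamma$ is bounded and Lipschitz, and we take the rewards given by Step 1.

For an infinite word $(i_1,i_2,\dots)$, put
\[
c:=\sum_{j\ge1}\beta^{j-1}\frac{i_j}N .
\]
Since $\beta\le1/N$, we have $c\in[0,1]$. These numbers form the self-similar set of the maps $y\mapsto i/N+\beta y$, $0\le i<N$. The maps send $(0,1)$ to disjoint subintervals of $(0,1)$, and $N\beta^\alpha=1$. Hence this set has positive $\mathcal H^\alpha$-measure \cite[Theorem 9.3]{Falconer}. For $\alpha=1$ it equals $[0,1]$. It remains to prove that $\ord(c)\le q_L$ for each such $c$.

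\emph{Step 3: the iteration resolves the scales slowly.} Fix the infinite word, and put $\Psi_j:=\psi_{(i_1,\dots,i_j)}$ and $A_j:=\Psi_j(A)$ for $j\ge0$. On $A_j$ we have $\Gamma=\sum_{k=1}^j\beta^{k-1}i_k/N-\beta^j$, so $\beta^j\le c-\Gamma\le2\beta^j$. By \eqref{eq:uc},
\begin{align}\label{eq:plateau}
\kappa\beta^j\le u_c\le2T\beta^j\qquad\text{on }A_j .
\end{align}

Start the iteration from $\lambda^0\equiv M$, so that $A_0\subset S_0$. Suppose that $A_j\subset S_n$. Then \eqref{eq:identity} and \eqref{eq:plateau} give
\begin{align}\label{eq:source}
D_n\ge\Lambda e^{-MT}G\big[u_c\one_{A_j}\big]\ge\kappa\beta^jG\one_{A_j}.
\end{align}
The function $G\one_A$ is bounded below by a positive constant on $\bigcup_iQ_i$. By Brownian scaling, $G\one_{A_j}\ge\kappa L^{-2j}$ on $\Psi_j(\bigcup_iQ_i)$. This set contains $A_{j'}$ for every $j'>j$. Since $\beta^jL^{-2j}=\beta^{q_Lj}$, we obtain
\[
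D_n\ge\kappa\beta^{q_Lj}\qquad\text{on }A_{j'},\quad j'>j,
\]
where $\kappa$ does not depend on $n$, $j$ or $j'$. Choose an integer $j_*\ge1$ with $2T\beta^{j_*}\le\kappa$. For $j'=\lceil q_Lj\rceil+j_*$, \eqref{eq:plateau} shows that $u_c\le D_n$ on $A_{j'}$. In other words, $A_{j'}\subset S_{n+1}$.

By induction, $A_{j_n}\subset S_n$ for all $n$, where $j_0=0$ and $j_{n+1}=\lceil q_Lj_n\rceil+j_*$. In particular $j_n\le Cq_L^n$. The heat kernel from $(0,0)$ is bounded below on the compact set $A\cup\bigcup_iQ_i$, which contains every $A_j$. Hence \eqref{eq:source} gives
\[
\Err_n(c)\ge D_n(0,0)\ge\kappa\left(\beta L^{-d-2}\right)^{j_n}\ge\kappa\exp(-Cq_L^n).
\]
Thus $\ord(c)\le q_L<q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
(i) Let $X$ be a Brownian motion started at $0$. Use Step 1 of the proof of Theorem \ref{thm:sharp} with $I_k=[T/(2k+1),T/(2k)]$, $k\ge1$. These intervals and the gaps between them have lengths of order $k^{-2}$, while $p_k$ decays faster than any power of $k$. Linear interpolation across the gaps therefore gives a Lipschitz $\varphi$. By \eqref{eq:stair}, $\Err_n(0)\ge e^{-\Lambda T}p_n$. Since $\log(1/p_n)=O(n\log n)$, we get $\ord(0)=1$.

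(ii) We first note that lowering the running reward, with $g$ and $\lambda^0$ unchanged, cannot raise the value of any iterate. Mark the problem with the lower reward by a tilde. Clearly $\tilde v^{\lambda^0}\le v^{\lambda^0}$. If $\tilde v^{\tilde\lambda^n}\le v^{\lambda^n}$, then $S_{n+1}\subset\tilde S_{n+1}$. Outside $S_{n+1}$ we have $g<v^{\lambda^n}\le v^{\lambda^{n+1}}$. Hence \eqref{eq:PD} gives
\[
\tilde v^{\tilde\lambda^{n+1}}\le v^{\tilde\lambda^{n+1}}\le v^{\lambda^{n+1}},
\]
and the observation follows by induction.

Now take $d=2$ and $b=\sigma=0$. Let $\eta_1$ and $\eta_2$ be independent, with $\Pb(\eta_1=n)=2^{-n}$ for $n\ge1$ and $\eta_2$ standard normal. Let $g(t,x_1)$ be the reward in Theorem \ref{thm:sharp}(ii), put $f:=-H(g)-x_2$, and take $\lambda^0\equiv m$. Set $\delta_n:=\rho_n/(en^2)$.

For the rewards $(f+c,g)$, \eqref{eq:deltan} shows that $D_n\ge\delta_n$ at time $0$ in the state $(n,c)$. Moving to a state $(n,x_2)$ with $0\le x_2-c\le\delta_n/(2T)$ lowers the optimal value by at most $\delta_n/2$ and does not raise the value of the $n$-th iterate. Therefore
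\[
\Err_n(c)\ge2^{-n}\,\frac{\delta_n}2\,\Pb\left(0\le\eta_2-c\le\frac{\delta_n}{2T}\right)\ge\kappa_c2^{-n}\delta_n^2
\]
for some $\kappa_c>0$. Since $\log(1/\delta_n)=O(n\log n)$, we get $\ord(c)=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:put}]
Started from $x\ge0$ at time $t$, the state is $xY_s$, where $Y$ does not depend on $x$. For a fixed intensity process with randomized stopping time $\tau$, the map $x\mapsto\E[e^{-\gamma\tau}(P-xY_\tau)^+]$ is convex. Hence
\[
U(t,x):=\V^M(t,x)-e^{-\gamma t}(P-x)
\]
is convex on $[0,\infty)$. Every admissible intensity satisfies $\E[\tau-t]\ge(T-t)/(1+MT)$, so
\[
U(t,0)\le-\kappa_0(T-t),\qquad\kappa_0:=\frac{P\gamma e^{-\gamma T}}{1+MT}.
\]
If $0<x<x'$ and $U(t,x)>0$, convexity gives $0<(1-x/x')U(t,0)+(x/x')U(t,x')$. Therefore
\begin{align}\label{eq:convex}
U(t,x')\ge\kappa_0(T-t)\left(\frac{x'}x-1\right)\ge\kappa_0(T-t)\log\frac{x'}x .
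\end{align}

For $n\ge1$, let $a_n:=\sup_{t<T,\,x>0}D_n(t,x)/(T-t)$. Since $D_0\le P$, \eqref{eq:onestep} and \eqref{eq:exact} give $a_1\le\Lambda P$ and $a_{n+1}\le\Lambda P\rho_n$.

For $s<T$ and $x\ge P$ we have $v^{\lambda^n}(s,x)>0=g(s,x)$, that is, $u>D_n$. For $x<P$ we have $u=U$. Thus the section of $\{0<u\le D_n\}$ at time $s$ lies in $\{x;\ 0<U(s,x)\le(T-s)a_n\}$. By \eqref{eq:convex}, this set has diameter at most $a_n/\kappa_0$ in the variable $\log x$. The density of $\log X_s$ given $X_t=x$ is at most $(2\pi\sigma^2(s-t))^{-1/2}$. Hence \eqref{eq:onestep} gives
\[
a_{n+1}\le C_0a_n^2,\qquad C_0:=\frac{\Lambda}{\kappa_0\sigma}\sqrt{\frac{2T}\pi}.
\]
Choose $n_0\ge2$ with $C_0\Lambda P\rho_{n_0-1}\le1/2$; this choice does not depend on $\lambda^0$. Then $C_0a_n\le2^{-2^{n-n_0}}$ for all $n\ge n_0$. Since $\V^M-\J(\lambda^n)$ is at most $Ta_n$ for these $n$, and at most $P$ for every $n$, the result follows.
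\end{proof}

\end{document}
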